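# How Many Frozen MDPs Must Be Solved? The Cost of a Precomputed Lower Level in Fast-Slow Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many lower-level problems a frozen-state method must solve in a fast-slow Markov decision process (MDP). The frozen-state value iteration of Wang and Jiang solves one finite-horizon MDP for each slow state and reuses the resulting policies in an upper-level problem. We let each lower-level problem carry a price on the drift of the slow state, and we require the final policy to follow a computed lower-level policy at least every other period. Our MDPs have a slow state that lies on a torus of fixed dimension $n$ and moves by $O(1-\gamma)$ per period, Lipschitz data, and stable frozen dynamics.

Without prices, the worst-case normalized regret stays above a constant as $\gamma\to1$, however many problems are solved. With prices, and for $1-\gamma\le c\epsilon^4$, regret $\epsilon$ takes $\Theta(\epsilon^{-2n})$ solves if they are listed in advance. It takes $\Theta(\epsilon^{-3n/2})$ solves if each slow state is treated adaptively but independently of the others, and this lower bound persists when each frozen MDP is known in full. It takes $\epsilon^{-n}$ solves, up to a factor $O(\log^2(1/\epsilon))$, if the two levels interact. No fixed number of rounds of interaction attains the last rate. These bounds count lower-level solves only.

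## 1 Introduction

Many sequential decision problems have one group of state variables that changes at every step and another that changes appreciably only over long periods. Wang and Jiang (2023) formalize these as *fast-slow MDPs* and propose *frozen-state value iteration* (FSVI). Its lower level holds the slow state fixed and solves a short finite-horizon problem. Its upper level acts once every $T$ periods and therefore has discount factor $\gamma^T$. Two features make the method economical: the lower level is solved only once, and it splits into independent problems, one for each slow state.

The regret bound for FSVI has terms that further computation does not remove. One may hope to remove them by solving better lower-level problems, or more of them, while keeping both features. We determine how far this can go.

The difficulty arises when actions influence the slow state, as they do for equipment wear or a stock of customer goodwill. The best behavior at a slow state then depends on the marginal value of moving that state. This value is determined by rewards at other slow states, which a frozen problem does not see. A precomputed lower level has to prepare for many possible marginal values, and we show that doing so costs a polynomial factor.

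### 1.1 Main Contributions

We work under Assumptions 1–3: an $n$-dimensional slow state with steps of order $1-\gamma$, Lipschitz data, and stable frozen averages. The dimension $n$ is fixed, regret is multiplied by $1-\gamma$, and the final policy must follow the lower level at least every other period. Cost is the number of frozen MDPs solved. The lower bounds hold for $1-\gamma\le c\epsilon$ and the upper bounds for $1-\gamma\le c\epsilon^4$.

1. We prove that a lower level that treats slow states independently needs $\Omega(\epsilon^{-3n/2})$ solves to reach regret $\epsilon$. This holds even if each frozen MDP is known in full and the upper level knows the whole model (Theorem 5.1). The same example gives FSVI constant regret for all $T\ge2$ and all terminal values (Proposition 5.1).

2. We prove that $R$ batches of solves must contain $\Omega(\epsilon^{-n/(1-2^{-R})})$ solves in total, for each fixed $R$. With unrestricted interaction, $\Omega(\epsilon^{-n})$ are needed (Theorem 5.2).

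3. We give schemes with $O(\epsilon^{-2n})$ solves in one batch, $O(\epsilon^{-3n/2})$ solves with independent slow states, and $O(\epsilon^{-n}\log^2(1/\epsilon))$ solves with interaction (Theorem 6.1). The exponents $2n$, $3n/2$ and $n$ are therefore exact.

## 2 Related Work

The closest work is Wang and Jiang (2023), which proves upper bounds on regret. An earlier version of that paper also solves the lower level at only a few "nominal" slow states, under a factored reward assumption. We ask how many lower-level problems any such method needs.

Pricing the slow drift is a classical idea in singularly perturbed control. Our priced frozen MDP is a finite-horizon form of the cell problem, whose value is the effective Hamiltonian (Alvarez and Bardi, 2002). Altman and Gaitsgory (1993) and Gamertsfelder (2022) prove averaging theorems for slow states driven by controlled Markov chains. These works identify the limiting problem, and our Lemma B.2 is an estimate of the same kind. To our knowledge, the number of cell problems needed for a given accuracy has not been determined.

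Precomputed local policies also appear in hierarchical planning (Parr, 1998; Hauskrecht et al., 1998). Parr considers both independently built policy caches and caches built with communication between regions. Our results separate the analogous approaches for fast-slow MDPs. Lower bounds in other access models are known for continuous-state dynamic programming (Chow and Tsitsiklis, 1989; Belomestny, 2026) and for Dantzig–Wolfe methods (Klein and Young, 2015).

We use several existing techniques. The examples rely on potential-based reward shaping (Ng et al., 1999). The scales in the batch lower bound follow a pattern familiar from parallel selection and batched bandits (Valiant, 1975; Perchet et al., 2016). The separable scheme is a query-efficient form of the convex approximation of Dudley (1974); see Rote (1992) for the one-dimensional case. Algorithm 1 and its potential function are adapted from Dong et al. (2022), simplified because we count only oracle calls.

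To obtain the rate $\epsilon^{-n}$ from that method, we need a convex program with $O(\epsilon^{-n})$ blocks. The general error bound for monotone discretizations is the square root of the mesh (Crandall and Lions, 1984), which would give $\epsilon^{-2n}$ blocks. We instead combine exact trigonometric quadrature with the standard smoothing of supersolutions by Jensen's inequality (see Krylov, 2000).

## 3 Fast-Slow MDPs

### 3.1 Base Model

Fix $n\ge1$ and $L\ge3$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$ and $L$, and on $R$ in statements about $R$ batches.

A state is a pair $(x,y)$. The slow state $x$ lies in $\mathcal X=\mathbb R^n/\mathbb Z^n$, with the quotient Euclidean distance $d$. The fast state space $\mathcal Y$ and the action space $\mathcal A$ are finite. Rewards $r(x,y,a)$ lie in $[0,1]$, and the noise $w_t$ is i.i.d. We write $U^\nu$ for the discounted value of a policy $\nu$ and $U^*$ for the optimal value.

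**Assumption 1 (Timescales).** The discount factor is $\gamma=1-\alpha$ with $0<\alpha\le1/3$, and
$$x_{t+1}=x_t+\alpha\,g(x_t,y_t,a_t,w_{t+1}),\qquad y_{t+1}=f_{\mathcal Y}(x_t,y_t,a_t,w_{t+1}),\qquad \|g\|\le L.$$

Let $\bar g(x,y,a)=\mathbb E\,g(x,y,a,w)$, and let $P(\cdot\mid x,y,a)$ be the law of the next fast state.

**Assumption 2 (Lipschitz Data).** The functions $r$, $\bar g$ and $P$ are $L$-Lipschitz in $x$, with $P$ measured in the $\ell_1$ norm.

### 3.2 Frozen Averages

A *lower-level policy* of horizon $T$ is a sequence $\pi=(\pi_0,\dots,\pi_{T-1})$ of maps $\mathcal Y\to\mathcal A$. Run $\pi$ from $y$ with the slow state frozen at $x$. Its average reward and drift are
$$\bigl(\rho^\pi(x,y),\,v^\pi(x,y)\bigr)=\frac1T\,\mathbb E\sum_{t=0}^{T-1}(r,\bar g)\bigl(x,y_t,\pi_t(y_t)\bigr).$$

**Assumption 3 (Stable Frozen Averages).** For every $T$, every $\pi$ of horizon $T$, and all states,
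$$|\rho^\pi(x,y)-\rho^\pi(x',y')|\le L\,d(x,x')+\frac LT,\qquad \|v^\pi(x,y)-v^\pi(x',y')\|\le\frac12\,d(x,x')+\frac LT.$$

Let $\mathcal M_\alpha$ be the class of MDPs that satisfy Assumptions 1–3.

**Remark 1.** The term $L/T$ says that the initial fast state is forgotten. Wang and Jiang do not assume this. It makes our lower bounds stronger, and our upper bounds use it. The factor $1/2$ plays the role of the condition $\gamma L_f<1$ under which they prove that $U^*$ is Lipschitz.

## 4 Frozen-State Schemes

### 4.1 The Lower Level (Priced Frozen Solves)

A *solve* at $(x,p)\in\mathcal X\times\mathbb R^n$ applies backward induction to the MDP frozen at $x$ with reward
$$r(x,y,a)+\langle p,\bar g(x,y,a)\rangle .$$
We call $p$ the *price*. The caller may choose the horizon, the discount factor, and a terminal value on $\mathcal Y$. Ties are broken by a fixed order on $\mathcal A$. The solve returns the optimal policy $\pi$, its value functions, and $(\rho^\pi,v^\pi)(x,y^\circ)$ for a fixed reference state $y^\circ$. The policies returned so far form the *library*.

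A *scheme* knows $n,L,\alpha,\mathcal Y,\mathcal A$ and the target accuracy. It may randomize, and it selects its solves in one of three ways.

- An **$R$-batch** scheme makes its solves in $R$ batches. Each batch depends only on the outputs of earlier batches.
- A **separable** scheme fixes a list of slow states in advance. The solves at each of them depend only on earlier outputs at that same state.
- An **interactive** scheme lets each solve depend on all earlier outputs.

### 4.2 The Upper Level (Supported Policies)

**Definition 1.** A policy is *supported* by a library if, in at least one of any two consecutive periods, it plays $\pi_i(y_t)$ for some library policy $\pi$ and some stage $i$.

A scheme must end by producing a supported policy. For the lower bounds, we allow this last step to use full knowledge of the MDP. The schemes in our upper bounds use only the outputs of their solves.

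FSVI with $T\ge2$ produces a supported policy. It solves at $(x,0)$ for every slow state $x$ and follows the library in all but one of every $T$ periods.

### 4.3 Defining Regret and Cost

**Definition 2.** The normalized regret of $\nu$ is $\mathcal R(\nu)=\sup_{x,y}\,\alpha\bigl(U^*(x,y)-U^\nu(x,y)\bigr)$. The *cost* of a scheme is the largest number of solves it can make on an MDP in $\mathcal M_\alpha$. Let $Q_R$, $Q_{\rm sep}$ and $Q_{\rm int}$ be the least costs of $R$-batch, separable and interactive schemes whose expected regret is at most $\epsilon$ on every MDP in $\mathcal M_\alpha$.

## 5 Lower Bounds

### 5.1 A General Lemma

Call an MDP *simple* if it has one fast state, each action $a$ has a constant deterministic drift $g(a)$ of norm at most 1, and rewards are 3-Lipschitz in $x$. Simple MDPs belong to $\mathcal M_\alpha$.

In a simple MDP, a solve returns the first maximizer of $r(x,a)+\langle p,g(a)\rangle$ at every stage. It reveals only that action, its reward at $x$, and its drift. A library is therefore a set of actions.

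For a bounded function $u:\mathcal X\to\mathbb R$, define
$$S_u(x,v)=\frac{u(x)-\gamma u(x+\alpha v)}{\alpha},\qquad \Delta(x,a)=r(x,a)-S_u(x,g(a)).$$
We call $\Delta$ the *excess* over $u$.

**Lemma 5.1.** *Every trajectory of a simple MDP satisfies*
$$\alpha\sum_{t\ge0}\gamma^t r(x_t,a_t)=u(x_0)+\alpha\sum_{t\ge0}\gamma^t\Delta(x_t,a_t).$$
*If $\Delta\le\eta$ for some $\eta>0$ and the policy is supported by a library $\mathcal L$, this quantity is at most*
$$u(x_0)+0.6\,\eta+\alpha\sum_{t:\,a_t\in\mathcal L}\gamma^t\Delta(x_t,a_t)^+ .$$

*Proof.* The terms $\alpha\gamma^tS_u(x_t,g(a_t))$ telescope to $u(x_0)$. No two periods with $a_t\notin\mathcal L$ are consecutive, so their total weight is at most $\alpha/(1-\gamma^2)=1/(2-\alpha)\le0.6$. ∎

### 5.2 Independent Lower-Level Problems

Our first theorem covers more than separable schemes, since it places no limit on access to a frozen MDP.

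**Theorem 5.1.** *Let $\epsilon\le c$ and $\alpha\le c\epsilon$. Suppose that a library is built by procedures attached to slow states $x_1,x_2,\dots$ fixed in advance. The procedures may share a random seed but do not communicate. Procedure $i$ sees all rewards and transitions at slow state $x_i$. It contributes any number of policies, each either the output of a solve at $x_i$ or an arbitrary stationary map $\mathcal Y\to\mathcal A$.*

*Suppose that on every MDP in $\mathcal M_\alpha$ at most $Q$ policies are contributed, counted with repetition, and that they support a policy of expected regret at most $\epsilon$. Then $Q\ge c\,\epsilon^{-3n/2}$. In particular,*
$$Q_{\rm sep}\ge c\,\epsilon^{-3n/2}.$$

*Proof.* See Appendix A.1. ∎

The hard instances differ only in a reward $G(x)$ that does not depend on the action. This term has no effect on the optimal policy of any frozen problem, yet it determines which lower-level policies are needed. The same instances give a regret floor for FSVI.

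**Proposition 5.1.** *For every $\alpha\le c$, there is an MDP in $\mathcal M_\alpha$ on which every policy supported by zero-price solves has regret at least $c$. This holds for any number of solves, with any horizons and terminal values. For rational $\alpha$, the example can be restricted to a finite state space.*

*Proof.* See Appendix A.2. ∎

### 5.3 Limited and Unlimited Interaction

**Theorem 5.2.** *Fix $R\ge1$, and let $\epsilon\le c$ and $\alpha\le c\epsilon$. Then*
$$Q_R\ge c\,\epsilon^{-n/(1-2^{-R})}\qquad\text{and}\qquad Q_{\rm int}\ge c\,\epsilon^{-n}.$$

*Proof.* See Appendix A.3. ∎

## 6 Matching Schemes

In this section $\epsilon\le c$ and $\alpha\le\epsilon^4$. Every solve is undiscounted, with zero terminal value and horizon $T=\lceil\epsilon^{-2}\rceil$. Define
$$h(x,p)=\max_\pi\ \bigl\{\rho^\pi(x,y^\circ)+\langle p,v^\pi(x,y^\circ)\rangle\bigr\}.$$
This function is convex and $L$-Lipschitz in $p$. A solve at $(x,p)$ returns an affine minorant of $h(x,\cdot)$ that is exact at $p$. Let $\underline h(x,\cdot)$ be the maximum of the minorants obtained at $x$ so far, or $-\infty$ if there are none.

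### 6.1 The Upper-Level MDP

Suppose that solve $k$ was made at $x_k$ and returned $(\pi^k,\rho_k,v_k)$. Put $\beta=1-\gamma^T$. For a nonempty library, let $V$ be the bounded solution of
$$V(x)=\max_k\ \bigl\{\beta\bigl(\rho_k-2L\,d(x,x_k)\bigr)+\gamma^T\,V(x+\beta v_k)\bigr\}.\tag{1}$$
The right side is a $\gamma^T$-contraction that preserves $2L$-Lipschitz functions. Hence $V$ is $2L$-Lipschitz, and $|V|\le1+L\sqrt n$.

Every $T$ periods, the *greedy policy* selects a maximizer $k$ in (1) and runs $\pi^k$. It is supported by the library.

### 6.2 A Certificate on a Grid

Let $m=\lceil1/\epsilon\rceil$. Let $\mathcal T$ be the space of real trigonometric polynomials on $\mathcal X$ of degree at most $m$ in each variable, and let $\mathcal G$ be the grid of mesh $1/(2m+1)$. Put
$$N=|\mathcal G|=\dim\mathcal T=(2m+1)^n.$$
An element of $\mathcal T$ is determined by its values on $\mathcal G$. We smooth with the Fejér–Korovkin kernel
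$$\varphi(x)=\prod_{i=1}^n\frac{2}{m+2}\,\Bigl|\sum_{l=0}^m\sin\frac{(l+1)\pi}{m+2}\,e^{2\pi\mathrm i\,l x_i}\Bigr|^2\in\mathcal T .$$

For $z\in\mathcal G$, write $j_zu=(u(z),\nabla u(z))$. Let $\mathbb B\subset\mathbb R^{n+1}$ be the closed ball of radius $\Lambda=5L\sqrt n$ about the origin, and define
$$D_z=\{(b,p)\in\mathbb B: h(z,p)\le b\}\ \subseteq\ O_z=\{(b,p)\in\mathbb B:\underline h(z,p)\le b\}.$$
The scheme knows $O_z$, and one solve tests membership in $D_z$.

**Lemma 6.1.** *For every MDP in $\mathcal M_\alpha$ and every nonempty library, the following hold.*

1. *The greedy policy $\nu$ satisfies $\alpha U^\nu(x,y)\ge V(x)-C\epsilon$ at all states.*
2. *If $u\in\mathcal T$ and $j_zu\in D_z$ for all $z\in\mathcal G$, then $\alpha U^*(x,y)\le(\varphi*u)(x)+C\epsilon$ at all states. Moreover, $\varphi*u$ is $\Lambda$-Lipschitz.*
3. *There is $u_V\in\mathcal T$ with $\varphi*u_V\le V+C\epsilon$ such that, for all $z\in\mathcal G$,*
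$$j_zu_V\in O_z,\qquad\|\nabla u_V(z)\|\le2L,\qquad\|j_zu_V\|\le\Lambda-1.$$

*Proof.* See Appendix B.2. ∎

### 6.3 Selecting the Solves

The one-batch and separable schemes approximate $h(z,\cdot)$ on the whole ball $\|p\|\le2L$ at every $z\in\mathcal G$. The interactive scheme searches directly for a function $u$ as in part 2 of Lemma 6.1.

For a nonempty set $Z\subseteq\mathcal G$, let $\ell(u)$ be the average of $\varphi*u$ over $Z$. Define
$$\Omega=\{u\in\mathcal T:j_zu\in O_z\text{ for all }z\in\mathcal G\},\qquad \ell^*=\min_\Omega\ell.$$
Both change as solves are made. For a convex body $I\subset\mathbb R^{n+1}$ and an interior point $\zeta$, let $\phi_I(\zeta)=\log\operatorname{vol}((I-\zeta)^\circ)$, where $^\circ$ denotes the polar body. Set $\phi_I=+\infty$ elsewhere.

**Algorithm 1** (after Dong et al., 2022). Start with $\tau=1$. For every $z\in\mathcal G$, let $I_z$ be the ball of radius $1/L$ about $(3,0)$.

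1. Let $u$ minimize $N\tau\,\ell(u)+\sum_{z\in\mathcal G}\phi_{I_z}(j_zu)$ over $\mathcal T$.
2. If $\ell(u)-\ell^*>(n+3)/\tau$, go to Step 3. Otherwise, return $u$ if $\tau\ge1/\epsilon$, and if not, double $\tau$ and go to Step 1.
3. Let $u'$ be the mean of the density on $\Omega$ proportional to $e^{-N\tau\ell}$. Choose $z\in\mathcal G$ with
$$\langle\nabla\phi_{I_z}(j_zu),\,j_zu'-j_zu\rangle>n+2.$$
4. Solve at $(z,\nabla u'(z))$. If $j_zu'\in D_z$, replace $I_z$ by the convex hull of $I_z$ and $j_zu'$. Go to Step 1.

**Lemma 6.2.** *Algorithm 1 is well defined and stops after at most $CN\log(1/\epsilon)$ solves. Its output satisfies $j_zu\in D_z$ for all $z\in\mathcal G$, and $\ell(u)\le\ell^*+C\epsilon$.*

*Proof.* See Appendix B.3. ∎

**Theorem 6.1.** *For $\epsilon\le c$ and $\alpha\le c\epsilon^4$,*
$$Q_1\le C\epsilon^{-2n},\qquad Q_{\rm sep}\le C\epsilon^{-3n/2},\qquad Q_{\rm int}\le C\epsilon^{-n}\log^2(1/\epsilon).$$
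*All three bounds are attained by deterministic schemes that access the MDP only through solves.*

*Proof.* See Appendix B.4. ∎

## 7 Interpreting the Bounds

The table summarizes the results on $\mathcal M_\alpha$ for $\alpha\le c\epsilon^4$. No bound depends on $\alpha$, $|\mathcal Y|$ or $|\mathcal A|$.

| Lower level | Solves needed for regret $\epsilon$ |
|---|---|
| Zero prices, as in FSVI | No number suffices |
| One batch | $\Theta(\epsilon^{-2n})$ |
| Separable | $\Theta(\epsilon^{-3n/2})$ |
| $R$ batches, $R$ fixed | $\Omega(\epsilon^{-n/(1-2^{-R})})$ |
| Interactive | $\Omega(\epsilon^{-n})$ and $O(\epsilon^{-n}\log^2(1/\epsilon))$ |

Our three schemes use the same grid of order $\epsilon^{-n}$ slow states. A fixed list tries order $\epsilon^{-n}$ prices at each of them. Adapting within one frozen MDP reduces this to $\epsilon^{-n/2}$, and Theorem 5.1 shows that complete knowledge of that MDP gives no further gain. Information from other slow states reduces the average to $O(\log^2(1/\epsilon))$.

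Three restrictions should be kept in mind.

- **Only solves are counted.** The remaining computation, including (1) and the convex-geometric steps of Algorithm 1, does not involve $\mathcal Y$ or $\mathcal A$, but we do not bound it. The count is most informative when frozen MDPs are expensive to solve.
- **The examples have a controlled slow state.** For an exogenous slow state, prices do not change the frozen optimal policies, and we claim no separation.
- **Some examples have many actions.** In Theorem 5.1 and in the bound on $Q_{\rm int}$, the action set grows with $1/\epsilon$. These actions stand in for the many policies of a large frozen MDP.

## 8 Conclusion

Under Assumptions 1–3, with fixed $n$ and $1-\gamma\le c\epsilon^4$, we determined the exponent of the number of frozen MDPs needed for regret $\epsilon$. It is $2n$ for a fixed list, $3n/2$ for independent slow states, and $n$ with interaction. Solving the lower level once and independently therefore costs a polynomial factor in the number of solves. We leave open whether the logarithms in the interactive bound are necessary and whether the $R$-batch bound is tight for $R\ge2$.

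## Appendix A. Proofs for Section 5

### A.1 Proof of Theorem 5.1

**The instances.** Put $s=1/(50n)$. Fix a smooth map $\psi:\mathcal X\to\mathbb R^n$ with $\psi(x)=x$ on $[-1/4,1/4]^n$. Let $\kappa=K^{-2}$ for a large integer constant $K$. Let $\eta=k^{-2}$, where $k$ is an integer that is sufficiently large in terms of $K$ and $n$, and assume $\alpha\le\eta$. Define
$$\mathcal V=(K/k)\,\mathbb Z^n\cap[s,2s]^n .$$
Then $|\mathcal V|\ge\max\{2,c\eta^{-n/2}\}$, and distinct $v,v'\in\mathcal V$ satisfy $\kappa\|v-v'\|^2\ge\eta$.

Tile $\mathcal X$ by closed cubes of side $\eta$. For each cube $B$ and each $v\in\mathcal V$, there is an action $(B,v)$ with drift $v$ and reward
$$r(x,(B,v))=G(x)-\kappa\|v\|^2-\min\{d(x,B),\eta\}.$$
This is a simple MDP whenever $G:\mathcal X\to[0.3,0.7]$ is 2-Lipschitz.

Draw $z\in\mathcal X$, $v^*\in\mathcal V$ and $\sigma\in[0.4,0.6]$ uniformly and independently. Set
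$$\Gamma=\{z+tv^*:0\le t\le3\},\qquad u(x)=\sigma+\frac{2\kappa}{\gamma}\langle v^*,\psi(x-z)\rangle,$$
$$G(x)=\min_{v\in\mathcal V}\bigl\{S_u(x,v)+\kappa\|v\|^2\bigr\}+\bigl(\eta-d(x,\Gamma)\bigr)^+ .$$
Every smooth function $u$ satisfies
$$S_u(x,v)=u(x)-\gamma\int_0^1\langle\nabla u(x+t\alpha v),v\rangle\,dt.\tag{2}$$
Hence $G-\sigma$ does not depend on $\sigma$. For large $K$ and $k$, equation (2) also shows that $|G-\sigma|\le0.1$ and that $G$ is 2-Lipschitz.

**The optimal value.** The excess over $u$ is
$$\Delta(x,(B,v))=\bigl(\eta-d(x,\Gamma)\bigr)^+-\min\{d(x,B),\eta\}-\zeta(x,v),$$
where $\zeta(x,v)\ge0$ is the amount by which $S_u(x,v)+\kappa\|v\|^2$ exceeds its minimum over $\mathcal V$. Thus $\Delta\le\eta$, and every state has an action of nonnegative excess.

If $d(x,\Gamma)\le\eta$, then $u$ is affine between $x$ and $x+\alpha v$. In that case $S_u(x,v)=u(x)-2\kappa\langle v^*,v\rangle$, so
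$$\zeta(x,v)=\kappa\|v-v^*\|^2.\tag{3}$$
Start at $z$. While $t\le3/\alpha$, play $(B,v^*)$ with $x_t\in B$, which has excess $\eta$. Afterwards, play actions of nonnegative excess. By Lemma 5.1,
$$\alpha U^*(z)\ge u(z)+(1-e^{-3})\eta\ge u(z)+0.9\,\eta.$$

**The value of a library.** Call $(B,v)$ *useful* if $v=v^*$ and $d(B,\Gamma)\le2\eta$. By (3), an action has positive excess at $x$ only if it is useful and $d(x,B)<\eta$.

The condition $d(x,B)<\eta$ confines the first coordinate to an arc of length $3\eta$. Every action advances that coordinate by between $\alpha s$ and $2\alpha s$. A visit to the arc therefore lasts at most $4\eta/(\alpha s)$ periods, and successive visits begin at least $1/\alpha$ periods apart. The total weight $\alpha\sum\gamma^t$ of all visits is at most $C\eta$, so each useful action contributes at most $C\eta^2$ in Lemma 5.1.

If the library has $W$ useful actions, every supported policy $\nu$ thus satisfies
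$$\mathcal R(\nu)\ge0.3\,\eta-C\eta^2W.\tag{4}$$

**Counting useful actions.** Usefulness depends only on $(z,v^*)$. A $C\eta$-neighborhood of a segment of bounded length has volume $O(\eta^{n-1})$. A fixed action is therefore useful with probability at most
$$C\eta^{n-1}/|\mathcal V|\le C\eta^{3n/2-1}.$$

Fix the random seed. Everything that procedure $i$ sees is determined by the number $G(x_i)$. Let $\mathcal L_i(b)$ be the set of actions it contributes when this number is $b$. For $b\in[0.3,0.7]$, the constant function $G\equiv b$ gives an MDP in $\mathcal M_\alpha$, so $\sum_i|\mathcal L_i(b)|\le Q$.

Given $(z,v^*)$, the variable $G(x_i)$ is uniform on a subinterval of $[0.3,0.7]$ of length $0.2$. Consequently,
$$\mathbb E\,W\le5\int_{0.3}^{0.7}\sum_i\sum_{a\in\mathcal L_i(b)}\mathbb P(a\text{ is useful})\,db\le CQ\,\eta^{3n/2-1}.$$

By (4), the regret averaged over instances and seeds is at least $\eta\,(0.3-CQ\eta^{3n/2})$. Choose $k$ with $10\epsilon\le\eta\le40\epsilon$. Expected regret at most $\epsilon$ then forces $Q\ge c\epsilon^{-3n/2}$. ∎

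### A.2 Proof of Proposition 5.1

Use the construction above with $k$ a fixed large constant, $z=0$ and $\sigma=1/2$. A zero-price solve returns an action whose drift is the unique shortest vector in $\mathcal V$. Let $v^*$ be any other element. Then $W=0$, and (4) gives regret at least $0.3\eta$ for all $\alpha\le\eta$. This loss occurs from the initial state $0$.

All drifts are rational. For rational $\alpha$, the steps $\alpha v$ generate a finite subgroup of $\mathcal X$, and the MDP can be restricted to it. ∎

### A.3 Proof of Theorem 5.2

**Interactive schemes.** Let $\eta=3\epsilon$, and take $J\ge c\eta^{-n}$ points $z_j$ at mutual distance at least $\eta$. Action $j$ has zero drift and reward $(\eta-d(x,z_j))^+$. Fewer than $J$ solves leave some action $j$ outside the library. Lemma 5.1 with $u=0$ and $x_0=z_j$ then gives regret at least $0.4\eta>\epsilon$.

**Scales for $R$ batches.** Let $\delta$ be a small power of $1/2$, and put $\eta_k=\delta^{\,2^R-2^{R-k}}$ for $0\le k\le R$. Then $\eta_0=1$, and for $k\ge1$,
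$$\eta_k\le\delta\,\eta_{k-1},\qquad \eta_k^2/\eta_{k-1}=\delta^{2^R}=\eta_R^{1/(1-2^{-R})}.\tag{5}$$
A *$k$-cell* is a half-open dyadic cube of side $\eta_k$. Its *core* is the concentric cube of side $(1-2b)\eta_k$, where $b$ is a fixed small power of $1/2$ with $(1-2b)^n\ge1-1/(10R)$. We take $\delta\le b$, so that for $k<R$ a core is a union of $(k+1)$-cells. Assume $\alpha\le c\eta_R$.

**The instances.** Fix a smooth map $\psi:\mathbb R^n\to\mathbb R^n$ that equals $x$ for $\|x\|_\infty\le1/2-b$ and vanishes for $\|x\|_\infty\ge1/2-b/2$. Fix $\varrho>0$ with $\varrho(\sup\|\psi\|+\sup\|D\psi\|)\le1$.

For each $k<R$ and each $k$-cell $B$ with center $z_B$, draw $\xi_B$ independently and uniformly from the ball of radius $\varrho$. For a small constant $\kappa$, define
$$\theta_k(x)=\kappa\eta_k\Bigl(1+\eta_k\Bigl\langle\xi_B,\psi\Bigl(\frac{x-z_B}{\eta_k}\Bigr)\Bigr\rangle\Bigr)\quad(x\in B),\qquad u_k=\frac12+\sum_{i=0}^k\theta_i,\qquad u_{-1}=\frac12 .$$
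These functions are smooth, with $|\theta_k|\le2\kappa\eta_k$, $\|\nabla\theta_k\|\le\kappa\eta_k$ and $\|\nabla^2\theta_k\|\le C\kappa$. By (2) and the choice of $\varrho$,
$$S_{\theta_k}(x,v)\ge0\qquad\text{for }\|v\|\le1.\tag{6}$$

Let $z$ be the center of an independent, uniformly random $R$-cell. The actions are arranged in levels.

- Level $k<R$ has $2n$ actions, with drifts $v=\pm(1-k/R)e_i$ and rewards $S_{u_k}(x,v)$.
- Level $R$ has one action, with zero drift and reward $u_{R-1}(x)+\kappa(\eta_R/4-d(x,z))$.

For small $\kappa$, equation (2) shows that this is a simple MDP. The *null MDP* is the same except that the level-$R$ action has reward zero. It does not depend on $z$.

Consider the excess over $u_{R-1}$. By (6) and the linearity of $u\mapsto S_u$, it is nonpositive at levels below $R$. At level $R$ it is at most $\eta:=\kappa\eta_R/4$, with equality at $z$. By Lemma 5.1 with $x_0=z$, a library without the level-$R$ action forces regret at least $0.4\eta$.

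**Which solves return a high level.** Let $h_k(x,p)$ be the largest priced reward among level-$k$ actions. By (2), for $k<R$,
$$h_k(x,p)=u_k(x)+(1-k/R)\,\|p-\nabla u_k(x)\|_\infty+O(\alpha).$$
It follows that in both MDPs, for $1\le k\le R$,
$$h_k(x,p)-h_{k-1}(x,p)\le C\eta_k-\frac1R\|p-\nabla u_{k-1}(x)\|_\infty .$$
If a solve returns level $l\ge k$, then $h_l\ge h_{l-1}$. Since $\|\nabla u_{l-1}-\nabla u_{k-1}\|\le C\eta_k$, this implies
$$\|p-\nabla u_{k-1}(x)\|_\infty\le C_0\,\eta_k\tag{7}$$
for a fixed constant $C_0$. Say that a solve at $(x,p)$ *opens* the $k$-cell containing $x$ if (7) holds. By convention, every solve opens the unique $0$-cell.

Outside the $R$-cell of $z$, we have $h_R\le u_{R-1}-\kappa\eta_R/4<h_{R-1}$. Hence the level-$R$ action can be returned only by a solve that opens the $R$-cell of $z$. In the null MDP it is never returned.

**Few cells are opened.** Run a scheme of cost $Q$ on the null MDP. Let $m_k$ be the expected total volume of the $k$-cells opened in the first $k$ batches, so that $m_0=0$.

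Fix $k\ge1$ and a $(k-1)$-cell $B$. Call a solve in $B$ *fresh* if no earlier batch opened $B$. Condition on the seed and on all the vectors $\xi$ except $\xi_B$. We make three observations.

- Whether a given solve opens $B$ does not depend on $\xi_B$.
- A solve outside $B$ has an output independent of $\xi_B$, because $\alpha\le b\eta_{k-1}/2$.
- A solve in $B$ that does not open $B$ returns an action of level at most $k-2$, whatever $\xi_B$ is. Its output is also independent of $\xi_B$.

By induction over batches, the list of fresh solves in $B$ is fixed under this conditioning.

On the core of $B$, we have $\nabla u_{k-1}=\nabla u_{k-2}+\kappa\eta_{k-1}\xi_B$. A fresh solve in the core therefore satisfies (7) with conditional probability at most $C(\eta_k/\eta_{k-1})^n$.

A $k$-cell opened in the first $k$ batches must have a parent opened in the first $k-1$ batches, or lie outside its parent's core, or be opened by a fresh solve in that core. There are at most $Q$ fresh solves over all parents, so
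$$m_k\le m_{k-1}+\frac1{10R}+CQ\,\eta_k^n\Bigl(\frac{\eta_k}{\eta_{k-1}}\Bigr)^n .$$
By (5), $m_R\le0.1+CQ\,\eta_R^{n/(1-2^{-R})}$.

The runs on the true and null MDPs agree until the level-$R$ action is returned, and $z$ is independent of the null run. That action therefore enters the library with probability at most $m_R$. The expected regret is at least $0.4\eta(1-m_R)$.

Choose $\delta$ so that $10\epsilon\le\eta\le C\epsilon$. Regret at most $\epsilon$ forces $m_R\ge3/4$, which gives the stated bound on $Q$. ∎

## Appendix B. Proofs for Section 6

We use two classical inequalities.

- **Bernstein's inequality.** A trigonometric polynomial $f$ of degree $m$ on $\mathbb R/\mathbb Z$ satisfies $\|f'\|_\infty\le2\pi m\|f\|_\infty$.
- **Grünbaum's inequality** (Grünbaum, 1960; Lovász and Vempala, 2007). Under a log-concave probability density, every closed halfspace containing the mean has mass at least $1/e$. Hence a convex set whose interior misses the mean has mass at most $1-1/e$.

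### B.1 Technical Lemmas

**Lemma B.1.** *The kernel $\varphi$ is a probability density with $\int\varphi(x)\,d(x,0)\,dx\le C\epsilon$. The weights $\omega_z(x)=\varphi(x-z)/N$, $z\in\mathcal G$, are nonnegative, sum to one, and satisfy $\sum_z\omega_z(x)\,d(x,z)\le C\epsilon$. For $u\in\mathcal T$,*
$$\bigl(\varphi*u,\ \nabla(\varphi*u)\bigr)(x)=\sum_{z\in\mathcal G}\omega_z(x)\,j_zu .$$

*Proof.* Expanding the square in the definition of $\varphi$ gives $\int\varphi=1$ and $\int\varphi(x)\cos(2\pi x_i)\,dx=\cos\frac{\pi}{m+2}$.

Averaging over $\mathcal G$ integrates exactly every trigonometric polynomial of degree at most $2m$ in each variable. Applying this to $\varphi(x-\cdot)$ times $1$, $u$ and $\partial_iu$ gives the identities.

Finally, $d(x,z)^2\le\frac18\sum_i(1-\cos2\pi(x_i-z_i))$. The right side has mean at most $C/m^2$ under the kernel and, by exactness, under the weights. Cauchy–Schwarz gives both moment bounds. ∎

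For a block of $T$ periods in the true MDP starting at $(x,y)$, let $\hat\rho$ and $\hat v$ be the averages of the realized rewards $r_t$ and drifts $g_t$. Since $\beta\le\alpha T\le2\epsilon^2$ and $\alpha T=\beta+O(\beta^2)$,
$$\alpha\sum_{t<T}\gamma^tr_t=\beta\hat\rho+O(\beta^2),\qquad x_T=x+\beta\hat v+O(\beta^2).\tag{8}$$

**Lemma B.2.** *Under a lower-level policy $\pi$ of horizon $T$,*
$$\mathbb E\bigl\|(\hat\rho,\hat v)-(\rho^\pi,v^\pi)(x,y)\bigr\|\le C\epsilon.$$
*Under an arbitrary policy, and for $\|p\|\le\Lambda$,*
$$\mathbb E\bigl[\hat\rho+\langle p,\hat v\rangle\bigr]\le h(x,p)+C\epsilon.$$

*Proof.* Let $W_t(y')$ be the expected sum of $(r,\bar g)$ over stages $t,\dots,T-1$ under $\pi$, starting from $y'$ in the MDP frozen at $x$. Assumption 3, applied to the tail of $\pi$, gives $\|W_t(y')-W_t(y'')\|\le2L$. Together with the recursion for $W_t$, this shows that the increments
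$$(r_t,g_t)+W_{t+1}(y_{t+1})-W_t(y_t)$$
are bounded by $C$.

Their conditional means would vanish if $x_t=x$. Since $d(x_t,x)\le L\alpha T$, Assumption 2 bounds these means by $C\alpha T$. The centered increments are orthogonal, so the sum of the increments has expected norm at most $C\sqrt T+C\alpha T^2$. This sum equals $T(\hat\rho,\hat v)-W_0(y)$. Dividing by $T$ proves the first claim.

For the second, let $J_t$ be the optimal value functions of the solve at $(x,p)$. By Assumption 3, each varies by at most $L(1+\Lambda)$ over $\mathcal Y$. For any action, the Bellman inequality and Assumption 2 bound the conditional mean of
$$r_t+\langle p,g_t\rangle+J_{t+1}(y_{t+1})-J_t(y_t)$$
above by $C\alpha T$. Sum over $t$, use $J_0(y)\le Th(x,p)+C$, and divide by $T$. ∎

**Lemma B.3.** *At any slow state $z$, at most $C\epsilon^{-n/2}$ adaptively chosen solves achieve $h(z,p)-\underline h(z,p)\le\epsilon$ on $\mathcal P=\{p:\|p\|\le2L\}$.*

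*Proof.* We omit $z$ from the notation. One solve at $p=0$ gives error at most $4L^2$. It suffices to show that an error bound $\sigma\le4L^2$ can be halved with $C\sigma^{-n/2}$ solves, since these costs form a geometric series. For $q\in\mathbb R^n$, define
$$F_q(p)=h(p)+\tfrac12\|p-q\|^2,\qquad M(q)=\min_{\mathcal P}F_q.$$
Define $\underline F_q$ and $\underline M$ in the same way from the current $\underline h$.

*Step 1: for a given $q$, at most $C$ solves achieve $M(q)-\underline M(q)\le\sigma/4$.* At the start, record $\mu=\underline M(q)$ and the set $K=\{p\in\mathcal P:\underline F_q(p)\le\mu+\sigma\}$, which has positive volume. We maintain an upper bound $b\ge M(q)$, initially $\mu+\sigma$, and the convex set
$$E=\{(p,t):p\in\mathcal P,\ \underline F_q(p)\le t\le b\}.$$
While $b-\underline M(q)>\sigma/4$, take the centroid $(p,t)$ of $E$, solve at $p$, and replace $b$ by $\min\{b,F_q(p)\}$. Now $\underline F_q(p)\ge b$, so the old centroid is not interior to the new set $E$. The volume of $E$, initially at most $\sigma\operatorname{vol}K$, is thus multiplied by at most $1-1/e$ at each solve.

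On the other hand, $\underline F_q\le F_q\le\mu+2\sigma$ on $K$ at all times. The epigraph of $\underline F_q$ over $\mathcal P$ therefore contains $K\times[\mu+2\sigma,\mu+3\sigma]$. Shrink this set by the factor $1/12$ toward the lowest point of the epigraph. Since $\underline M(q)\ge\mu$, the image has height at most $\underline M(q)+\sigma/4$, so it lies in $E$ while the loop runs. Thus $\operatorname{vol}E\ge12^{-n-1}\sigma\operatorname{vol}K$ while the loop runs, and it ends after at most $C$ solves.

*Step 2: extension to all $\|q\|\le3L$.* Take a cubical grid of mesh $\sqrt{\sigma/(2n)}$, and apply Step 1 at the vertices of all cubes that meet this ball. There are at most $C\sigma^{-n/2}$ such vertices, and later solves only increase $\underline M$.

The function $M$ is convex, and $\underline M(q)-\frac12\|q\|^2$ is concave. Writing $q=\sum_i\lambda_iq_i$ as a convex combination of the vertices of its cube gives
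$$M(q)-\underline M(q)\le\frac\sigma4+\frac12\sum_i\lambda_i\|q_i-q\|^2\le\frac\sigma2 .$$

*Step 3: return to $h$.* Given $p\in\mathcal P$, let $v$ be a subgradient of $h$ at $p$, and put $q=p+v$. Then $\|q\|\le3L$ and $p$ minimizes $F_q$. Therefore
$$h(p)-\underline h(p)=F_q(p)-\underline F_q(p)\le M(q)-\underline M(q)\le\sigma/2.\qquad∎$$

### B.2 Proof of Lemma 6.1

*Part 1.* Let $k$ be the maximizer in (1) at $x$, and put $D=d(x,x_k)$. Lemma B.2 and Assumption 3 give
$$\mathbb E\hat\rho\ge\rho_k-LD-C\epsilon,\qquad\mathbb E\|\hat v-v_k\|\le D/2+C\epsilon.$$
Since $V$ is $2L$-Lipschitz, (8) yields
$$\mathbb E\Bigl[\alpha\sum_{t<T}\gamma^tr_t+\gamma^TV(x_T)\Bigr]\ge\beta(\rho_k-2LD)+\gamma^TV(x+\beta v_k)-C\beta\epsilon=V(x)-C\beta\epsilon.$$
Iterate over blocks. The errors sum to $C\beta\epsilon/(1-\gamma^T)=C\epsilon$.

*Part 2.* Put $\bar u=\varphi*u$. By Lemma B.1, $|\bar u|\le\Lambda$ and $\|\nabla\bar u\|\le\Lambda$ everywhere. Bernstein's inequality then gives $\|\nabla^2\bar u\|\le C/\epsilon$. By convexity of $h$ in $p$, Assumption 3 and Lemma B.1,
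$$h(x,\nabla\bar u(x))\le\sum_z\omega_z(x)\,h(x,\nabla u(z))\le\sum_z\omega_z(x)\,h(z,\nabla u(z))+C\epsilon\le\bar u(x)+C\epsilon .$$
Under any policy, (8) and Taylor's formula give
$$\alpha\sum_{t<T}\gamma^tr_t+\gamma^T\bar u(x_T)=\bar u(x)+\beta\bigl(\hat\rho+\langle\nabla\bar u(x),\hat v\rangle-\bar u(x)\bigr)+O(\beta^2/\epsilon).$$
By Lemma B.2 and $\beta\le2\epsilon^2$, the expectation is at most $\bar u(x)+C\beta\epsilon$. Iterating over blocks proves the claim.

*Part 3.* Put $\bar V=\varphi*V\in\mathcal T$. Then $|\bar V-V|\le C\epsilon$ and $\|\nabla\bar V\|\le2L$, so $\|\nabla^2\bar V\|\le C/\epsilon$. For each $k$, equation (1) bounds $V$ below by the $k$th expression in the maximum. Convolve this inequality with $\varphi$ and evaluate it at $x_k$:
$$\bar V(x_k)\ge\beta(\rho_k-C\epsilon)+(1-\beta)\,\bar V(x_k+\beta v_k).$$
Expanding the last term and dividing by $\beta$ gives
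$$\rho_k+\langle\nabla\bar V(x_k),v_k\rangle\le\bar V(x_k)+C_1\epsilon$$
for a constant $C_1$.

Take $u_V=\bar V+C_1\epsilon$. For $\epsilon\le1/C_1$, we have $\|j_zu_V\|\le2+L\sqrt n+2L\le\Lambda-1$, so $j_zu_V\in O_z$. Lemma B.1 gives $\varphi*u_V\le V+C\epsilon$. ∎

### B.3 Proof of Lemma 6.2

**The steps are well defined.** Since $h(z,p)\le1+L\|p\|$, the initial $I_z$ lies in $D_z$. Convexity then gives $I_z\subseteq D_z\subseteq O_z$ throughout.

The function $\phi_I$ is smooth in the interior of $I$ and tends to infinity at its boundary. The set on which the objective of Step 1 is finite is open and bounded, and it contains the constant function $3$. A minimizer therefore exists and is a stationary point.

Let $s_I$ be the support function of $I$. Differentiating
$$\operatorname{vol}\bigl((I-\zeta)^\circ\bigr)=\frac1{n+1}\int_{\mathbb S^n}\bigl(s_I(\vartheta)-\langle\zeta,\vartheta\rangle\bigr)^{-n-1}d\vartheta$$
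shows that $\nabla\phi_I(\zeta)$ is $n+2$ times the centroid of $(I-\zeta)^\circ$.

In Step 3 we have $\ell(u')\le\ell^*+1/\tau$ (Kalai and Vempala, 2006). To check this, let $u^*$ minimize $\ell$ on $\Omega$. The quantity
$$\lambda^N\int_\Omega e^{-\lambda(\ell-\ell^*)}=\int_{\lambda(\Omega-u^*)}e^{-\ell}$$
is nondecreasing in $\lambda$, and its logarithmic derivative at $\lambda=N\tau$ gives the inequality.

Hence $\ell(u)-\ell(u')>(n+2)/\tau$ in Step 3. Stationarity of $u$ gives
$$\sum_{z\in\mathcal G}\langle\nabla\phi_{I_z}(j_zu),\,j_zu'-j_zu\rangle=N\tau\bigl(\ell(u)-\ell(u')\bigr)>N(n+2),$$
so the required point $z$ exists.

**The potential.** Let $\Omega_0=\{u\in\mathcal T:j_zu\in\mathbb B\text{ for all }z\in\mathcal G\}$, and normalize Lebesgue measure on $\mathcal T$ so that $\operatorname{vol}\Omega_0=1$. By Lemma B.1, $|\ell|\le\Lambda$ on $\Omega_0$. At all times,
$$3+\frac{1}{L\Lambda}\,\Omega_0\subseteq\Omega\subseteq\Omega_0 .$$
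Define
$$\Psi=\min_{u\in\mathcal T}\Bigl\{N\tau\,\ell(u)+\sum_z\phi_{I_z}(j_zu)\Bigr\}+\log\int_\Omega e^{-N\tau\ell}.$$
Initially $\Psi\le CN$, as the choice $u\equiv3$ shows.

For a lower bound, note that $\phi_{I_z}\ge-C$ because $I_z\subseteq\mathbb B$, and that the minimizer $u$ belongs to $\Omega$. Shrinking $\Omega$ toward $u^*$ by the factor $1/\tau$ shows that the integral is at least $(\tau L\Lambda)^{-N}e^{-N\tau\ell^*-2\Lambda N}$. Therefore
$$\Psi\ge-N\log\tau-CN.\tag{9}$$

**Changes in the potential.** Doubling $\tau$ raises $\Psi$ by at most $N\tau(\ell(u)-\ell^*)\le(n+3)N$.

A solve can only enlarge $I_z$ and shrink $\Omega$, so it raises neither term of $\Psi$. It lowers one of them by at least $\log\frac e{e-1}$:

- Suppose $j_zu'\in D_z$. The polar body $(I_z-j_zu)^\circ$ is then intersected with the halfspace $\{\xi:\langle\xi,j_zu'-j_zu\rangle\le1\}$. By Step 3, this halfspace misses its centroid. Grünbaum's inequality lowers the first term.
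- Suppose $j_zu'\notin D_z$. Since $j_zu'\in\mathbb B$, we have $h(z,\nabla u'(z))>u'(z)$. The new minorant removes the mean $u'$ from $\Omega$, and Grünbaum's inequality lowers the second term.

We always have $\tau\le2/\epsilon$, so there are at most $\log_2(2/\epsilon)$ doublings. By (9), there are at most $CN\log(1/\epsilon)$ solves. The properties of the output follow from $I_z\subseteq D_z$ and the stopping rule. ∎

### B.4 Proof of Theorem 6.1

We obtain regret $C\epsilon$ when $\alpha\le\epsilon^4$; rescaling $\epsilon$ then gives the theorem. Each scheme returns the greedy policy. By part 1 of Lemma 6.1, it suffices to build a library for which
$$\alpha U^*(x,y)\le V(x)+C\epsilon\qquad\text{at all states.}\tag{10}$$

**One batch and separable schemes.** Suppose that $h(z,p)-\underline h(z,p)\le\epsilon$ for all $z\in\mathcal G$ and $\|p\|\le2L$. Part 3 of Lemma 6.1 gives $j_z(u_V+\epsilon)\in D_z$ for all $z$, and part 2 then gives (10).

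One batch achieves this by solving, at each $z\in\mathcal G$, at every price in an $\epsilon/(2L)$-net of the ball. This works because $h(z,\cdot)$ and its minorants are $L$-Lipschitz. The cost is at most $CN\epsilon^{-n}\le C\epsilon^{-2n}$.

A separable scheme applies Lemma B.3 at each $z\in\mathcal G$. Its cost is at most $CN\epsilon^{-n/2}\le C\epsilon^{-3n/2}$.

**The interactive scheme.** Make one arbitrary solve and set $Z=\mathcal G$. Run Algorithm 1 to obtain $u$, and compute $V$ from the current library.

Since $u_V\in\Omega$, Lemma 6.2 and part 3 of Lemma 6.1 show that the average of $\varphi*u-V$ over $Z$ is at most $C\epsilon$. Parts 1 and 2 show that $\varphi*u-V\ge-C\epsilon$ everywhere. By Markov's inequality, $\varphi*u-V\le C\epsilon$, with a larger constant, at the $\lceil|Z|/2\rceil$ points of $Z$ where this difference is smallest.

Both $\varphi*u$ and $V$ are $\Lambda$-Lipschitz. Part 2 of Lemma 6.1 therefore gives (10) for every $x$ within distance $\sqrt n\,\epsilon$ of one of these points. The inequality remains true as the library grows, because $V$ can only increase.

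Remove these points from $Z$ and repeat. After at most $1+\log_2N$ runs, $Z$ is empty and (10) holds everywhere. The total cost is at most
$$CN\log(1/\epsilon)\,(1+\log_2N)\le C\epsilon^{-n}\log^2(1/\epsilon).\qquad∎$$
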